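# Limits of the $\varepsilon^{-2}$ Dependence for Average-Reward Q-Learning via a Sharp Contraction Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far two features of the guarantees of Chen, Chen, Si and Wang (2026) for lazy Q-learning can be improved. They study average-reward Markov decision processes in which every policy reaches a reference state in expected time at most $K$. Their contraction time and stepsizes are exponential in $K$, and their single-trajectory bound depends on the smallest visitation probability.

We show that the worst-case fraction of the span error surviving $tK^2$ lazy Bellman updates converges, as $K\to\infty$, to an explicit theta function. A deterministic cycle attains the limit. Consequently, the smallest stepsize constant that yields $\varepsilon^{-2}$ dependence is $(1+o(1))K^2/(2\pi^2)$ for all four of their algorithms. We also show that, if a single-trajectory bound may not depend on the visitation probability, the optimal exponent of $1/\varepsilon$ is $1+\log|\mathcal A|/\log\frac K{K-1}$. No algorithm does better, and lazy Q-learning attains it.

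## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic model-free method of reinforcement learning. For continuing tasks, its natural objective is the long-run average reward
$$g^\pi=\lim_{T\to\infty}\frac1T\,\mathbb E^\pi\sum_{t<T}r(s_t,a_t).$$
Without a discount factor, the speed of learning must come from the structure of the Markov decision process (MDP).

Chen et al. (2026a) obtain it from reachability: every policy hits a state $s^\dagger$ in expected time at most $K$. They make the dynamics lazy and construct a seminorm in which the Bellman operator contracts with a gap of order $K^{-2}2^{-K}$. With a stepsize constant of order $K^22^K$, lazy Q-learning then needs $\widetilde O(\varepsilon^{-2})$ samples. On a single trajectory, the bound also contains the smallest visitation probability $p_\wedge$. They leave the dependence on $K$ as a question for future work.

In this work, we locate the limits of that guarantee. Numerical constants matter here, because the product of the contraction gap and the stepsize constant appears in the exponent of $\varepsilon$. Our contributions are the following.

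**(i) A Sharp Contraction Principle.** We compute the limiting worst-case error of lazy value iteration at time $tK^2$ for every $t>0$ (Theorem 3.1). The supremum is over MDPs of all sizes, with arbitrary ties and action gaps. The optimal gap for contraction toward the fixed point is $(1+o(1))\pi^2/(2K^2)$.

**(ii) The Stepsize Threshold.** The stepsize constant can be lowered to $(1+o(1))K^2/(2\pi^2)$ and no further (Corollary 5.2). We also find the exponent of $1/\varepsilon$ below the threshold. The upper bounds need no aperiodicity assumption.

**(iii) The Minimax Exponent on a Single Trajectory.** Without $p_\wedge$, the optimal dependence is $\varepsilon^{-\kappa}$ with $\kappa\approx K\log|\mathcal A|$, and we determine $\kappa$ exactly for every $K$ (Theorem 5.3). In this sense, exponential dependence on $K$ is unavoidable for every algorithm.

### 1.1 Literature Review

**Contraction of value iteration.** The lazy transformation is due to Schweitzer (1971). Federgruen et al. (1978) used it to obtain multi-step span contraction. Averaged nonexpansive iterations have residual $O(n^{-1/2})$ (Baillon and Bruck, 1996; Cominetti et al., 2014). Kar et al. (2026) derive geometric decay from a linear error bound with constant $R$, and show that the stepsize constant $2^8R^2$ suffices for synchronous relative-value Q-learning. Under reachability, that route gives the order $K^2$ as an upper bound. Our results add the exact constant, the full decay profile, the matching lower bounds and the single-trajectory case.

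**Finite-sample analysis on a single trajectory.** Chen (2025) analyzed the count-based stepsizes used here under span contraction. Chen et al. (2026b) give two-loop algorithms for unichain MDPs with leading term $\widetilde O(t_{\rm avg}^3p_\wedge^{-1}\varepsilon^{-2})$, where the averaging time satisfies $t_{\rm avg}=O(K)$. Their polynomial prefactors are better than ours, which we do not optimize. Peng (2026) treats periodic behavior chains in the discounted case. All these bounds depend on a minimum visitation probability. The offline guarantee of Zurek et al. (2025) instead assumes coverage of a target policy.

**Origins of the techniques.** Reflection coupling is due to Lindvall and Rogers (1986). Our comparison with a one-dimensional heat equation follows the modulus-of-continuity method of Andrews and Clutterbuck (2013), applied to two times instead of two points. Bravo and Cominetti (2018) bound distances between averaged iterates by a transport recursion related to our Lemma B.3. Thresholds for $1/n$ stepsizes go back to Chung (1954). The example behind Theorem 5.3 is a combination lock (Whitehead, 1991) with random resets. Hu and Wager (2023) found a similar trade-off between mixing and overlap for off-policy evaluation in partially observed MDPs.

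**Table 1.** Comparison with earlier results. The last three rows show only the dependence on $p_\wedge$ and $\varepsilon$.

| Quantity | Result | Origin |
|---|---|---|
| Contraction gap | order $K^{-2}2^{-K}$ | Chen et al. (2026a) |
| Gap toward the fixed point | $\sim\pi^2/(2K^2)$, optimal | Corollary 3.2 |
| Stepsize constant for $\varepsilon^{-2}$ | order $K^22^K$ suffices | Chen et al. (2026a) |
| | $2^8R^2$ suffices (synchronous) | Kar et al. (2026) |
| | $\sim K^2/(2\pi^2)$, optimal | Corollary 5.2 |
| Samples on one trajectory | $p_\wedge^{-2}\varepsilon^{-2}$ | Chen et al. (2026a) |
| | $p_\wedge^{-1}\varepsilon^{-2}$ | Chen et al. (2026b) |
| | $\varepsilon^{-\kappa}$, optimal without $p_\wedge$ | Theorem 5.3 |

## 2 Preliminaries

An MDP $(\mathcal S,\mathcal A,P,r)$ has finite state and action spaces and rewards $r(s,a)\in[0,1]$. We write
$$Pf(s,a)=\sum_{s'}p(s'|s,a)f(s'),\qquad V_Q(s)=\max_aQ(s,a),\qquad sp(x)=\max x-\min x.$$
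Logarithms are natural, and $K\ge2$ is an integer.

**Assumption 1 (Reachability).** There is a state $s^\dagger$ such that $\tau=\inf\{k\ge1:s_k=s^\dagger\}$ satisfies $\mathbb E_s^\pi\tau\le K$ for every state $s$ and every stationary deterministic policy $\pi$.

Let $\mathbb M_K$ be the class of all such MDPs. In this class, gains do not depend on the initial state. The equation $Q^*+g^*=r+PV^*$, with $V^*=V_{Q^*}$, determines $Q^*$ up to a constant (Puterman, 1994).

**Lazy Bellman operator.** Put
$$\overline Pf(s,a)=\tfrac12f(s)+\tfrac12Pf(s,a),\qquad \mathcal TQ=r+\overline PV_Q .$$
Substitution shows that $\overline Q^*=Q^*+V^*$ solves $\mathcal T\overline Q^*=\overline Q^*+g^*$. From an estimate $Q_T$ of $\overline Q^*$, the algorithms of Chen et al. (2026a) return $Q_T^{\rm corr}=Q_T-\frac12V_{Q_T}$ and a greedy policy $\pi_T$.

**The cycle.** The $K$-cycle has states $\mathbb Z/K\mathbb Z$, one action, and deterministic transitions $i\to i+1$. It belongs to $\mathbb M_K$. We write $e_j$ for the indicator of state $j$.

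## 3 Sharp Contraction via Reflected Holding Times

### 3.1 The Worst-Case Profile

We consider the *iteration* $Q\mapsto\mathcal TQ$ and the *flow* $\dot Q=\mathcal TQ-Q$, which is the mean dynamics of Q-learning. Define
$$\Theta_K^{\rm it}(n)=\sup\frac{sp(\mathcal T^nQ-\overline Q^*)}{sp(Q-\overline Q^*)},\qquad \Theta_K^{\rm fl}(u)=\sup\frac{sp(Q(u)-\overline Q^*)}{sp(Q(0)-\overline Q^*)}.$$
The suprema run over $\mathbb M_K$ and all initial points with nonzero denominator. Let
$$\vartheta(t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2t}.$$

**Theorem 3.1 (Sharp Contraction Profile).** For every $t>0$,
$$\lim_{K\to\infty}\Theta_K^{\rm it}(\lfloor tK^2\rfloor)=\vartheta(t/2),\qquad \lim_{K\to\infty}\Theta_K^{\rm fl}(tK^2)=\vartheta(t).$$
The $K$-cycles attain both limits.

With one action, the theorem gives the asymptotically largest total variation distance between two rows of $\overline P^n$, over all Markov chains with a state of hitting time at most $K$.

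The proof is in Appendix B. Reachability forces the error at $s^\dagger$ to approach both its global maximum and its global minimum in every time window slightly longer than $2K$. So the span is nearly realized at a single state, by two times at most about $K$ apart.

We compare these two times by giving them holding times with opposite fluctuations. Their lag then behaves like a Brownian motion, and the difference vanishes when the lag reaches zero. A single holding time is skewed and cannot be reflected. Convexity of the Bellman operator lets us reflect long sums of holding times instead, which recovers the exact constant.

### 3.2 One-Step Contraction

**Corollary 3.2.** For each $\eta\in(0,1)$ there is an integer $K_\eta\ge40$ with the following property. Put
$$\bar K=\max\{K,K_\eta\},\qquad \gamma=\frac{(1-\eta)\pi^2}{\bar K^2},\qquad H=\lceil1/\eta\rceil\bar K^2 .$$

(a) $\Theta_K^{\rm fl}(H)\le e^{-\gamma H}$.

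(b) On every MDP in $\mathbb M_K$, the function $\mathcal L(Q)=\max_{0\le k<H}e^{\gamma k/2}sp(\mathcal T^kQ-\overline Q^*)$ satisfies
$$sp(Q-\overline Q^*)\le\mathcal L(Q)\le C_\eta\,sp(Q-\overline Q^*),\qquad \mathcal L(\mathcal TQ)\le e^{-\gamma/2}\mathcal L(Q).$$

(c) On the $K$-cycle, no function within constant factors of $sp(Q-\overline Q^*)$ contracts by a factor below $\cos(\pi/K)$.

The definition of $\mathcal L$ follows the extremal construction of Chen et al. (2026a). Unlike their seminorm, it measures only the distance to the fixed point. This is enough for the learning analysis.

**Convention.** From now on, $\eta$ is fixed and $\gamma,H$ are as above. The symbol $\mathsf P$ denotes a deterministic quantity at most $C_\eta(K|\mathcal S||\mathcal A|h\log T)^C$, where $C$ is absolute and $T\ge3$. It may change from line to line. Here $h$ is the stepsize offset of Section 5, and we set $h=\lambda^*$ in Section 4.

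## 4 Synchronous Q-learning

Starting from $Q_0=0$, every pair is updated by $Q_t=(1-\lambda)Q_{t-1}+\lambda\widehat{\mathcal T}_tQ_{t-1}$ with a fresh sample. The two variants of Chen et al. (2026a) use
$$\widehat{\mathcal T}_tQ(s,a)=\begin{cases}r(s,a)+V_Q(s'),\quad s'\sim\overline P(\cdot|s,a)&\text{(explicit)},\\ r(s,a)+\frac12V_Q(s)+\frac12V_Q(s'),\quad s'\sim P(\cdot|s,a)&\text{(implicit)}.\end{cases}\tag{4.1}$$
The stepsize is $\lambda=\lambda^*\log T/T$, where $T$ is large enough that $\lambda\le1$. Their choice is $\lambda^*=K(K+1)2^K$.

**Theorem 4.1 (Rate of Synchronous Q-learning).** The following hold for both variants.

(a) Let $\lambda^*\ge1$ and $\alpha=\min\{\frac12,\gamma\lambda^*\}$. On every MDP in $\mathbb M_K$,
$$\mathbb E\,sp(Q_T^{\rm corr}-Q^*)^2\le\mathsf P\,T^{-2\alpha}.$$

(b) Let $\lambda^*>0$. On the $K$-cycle with $r=e_0$, there is $c>0$ such that, for all large $T$,
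$$\mathbb E\,sp(Q_T^{\rm corr}-Q^*)\ge c\,T^{-\lambda^*\sin^2(\pi/K)}.$$

All upper bounds for Q-learning are proved in Appendix C, and all lower bounds in Appendix D.

## 5 Asynchronous Q-learning

Now the data form one trajectory $x_t=(s_t,a_t)$ of a stationary behavior policy $\pi_{\rm b}$ with full support. The trajectory follows $\overline P$ in the explicit variant and $P$ in the implicit variant. Let $N_t(x)=\#\{i<t:x_i=x\}$ and $h\ge\lambda^*$. Starting from $Q_0=0$,
$$Q_t(x)=Q_{t-1}(x)+\lambda_t(x)\big(\widehat{\mathcal T}_tQ_{t-1}(x)-Q_{t-1}(x)\big),\qquad \lambda_t(x)=\frac{\lambda^*\,\mathbb I\{x_{t-1}=x\}}{N_t(x)+h},$$
where (4.1) is evaluated at $s'=s_t$. Chen et al. (2026a) take $\lambda^*=4K(K+1)2^K$.

Both trajectories have the same stationary state law $\rho$. Its support $\mathcal C$ contains $s^\dagger$ and is closed under every action. Put $D(s,a)=\rho(s)\pi_{\rm b}(a|s)$ and $p_\wedge=\min_{\mathcal C\times\mathcal A}D$.

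**Theorem 5.1 (Rate of Asynchronous Q-learning).** The following hold for both variants.

(a) Let $\lambda^*\ge1$ and $\alpha=\min\{\frac12,\gamma\lambda^*\}$. On every MDP in $\mathbb M_K$, from every initial state,
$$\mathbb E\,sp\big((Q_T^{\rm corr}-Q^*)|_{\mathcal C}\big)^2\le\mathsf P\,(p_\wedge T)^{-2\alpha}.$$

(b) Let $h\ge\lambda^*>0$. On the $K$-cycle started at $0$, there is $c>0$ such that, for all large $T$,
$$\max_{r\in\{e_0,\dots,e_{K-1}\}}\mathbb E\,sp(Q_T^{\rm corr}-Q^*)\ge c\,T^{-\lambda^*\sin^2(\pi/K)}.$$

For any one of the four algorithms, let $\lambda_c(K)$ be the infimum of those $\lambda^*$ for which the mean squared error above is at most $T^{-1+o(1)}$ on every fixed instance in $\mathbb M_K$. Since $\eta$ is arbitrary, the two theorems give the following.

**Corollary 5.2 (Stepsize Threshold).** For each of the four algorithms,
$$\frac1{2\sin^2(\pi/K)}\le\lambda_c(K)\le(1+o(1))\frac{K^2}{2\pi^2},$$
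and hence $\lambda_c(K)\sim K^2/(2\pi^2)$. If $\lambda^*=xK^2$ for a fixed $0<x<1/(2\pi^2)$, the worst-case exponent of $1/\varepsilon$ for estimating $Q^*$ tends to $1/(\pi^2x)$ as $K\to\infty$.

Reachability does not bound $p_\wedge$ from below. The next result identifies what is possible without it. For $|\mathcal A|\ge2$, define
$$\kappa=1+\frac{\log|\mathcal A|}{\log\frac K{K-1}}\ \in\ \big[\,1+(K-1)\log|\mathcal A|,\ 1+K\log|\mathcal A|\,\big].$$
Then $\kappa\ge2$, with equality only for $K=|\mathcal A|=2$.

**Theorem 5.3 (Minimax Exponent without Coverage).**

(a) Let $|\mathcal S|\ge\log_2T+4$. Fix any stationary behavior policy, and any algorithm that maps a trajectory of length $T$ started at $s^\dagger$ to a stationary policy $\hat\pi$. The algorithm may know $r$, $K$ and $s^\dagger$. Then some MDP in $\mathbb M_K$ has
$$\mathbb E[g^*-g^{\hat\pi}]\ge\frac{T^{-1/\kappa}}{50K}.$$

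(b) Let $\pi_{\rm b}$ be uniform and $\lambda^*\ge1/(2\gamma)$. On every MDP in $\mathbb M_K$, both variants of lazy Q-learning satisfy
$$\mathbb E[g^*-g^{\pi_T}]\le\mathsf P\,T^{-1/(\kappa+4K/\lambda^*)}.$$
For $\lambda^*=h=\max\{1/(2\gamma),K\log T\}$, this is at most $\mathsf P\,T^{-1/\kappa}$.

The hard instances need only $O(\log T)$ states. So no algorithm has sample complexity $f(K,|\mathcal A|)\,\mathrm{poly}(|\mathcal S|)\,\varepsilon^{-c}$ with $c<\kappa$, whatever the function $f$.

## 6 Conclusion and Future Work

Under reachability, the cycle is asymptotically the slowest MDP for lazy value iteration, and it fixes the stepsize threshold for $\varepsilon^{-2}$ dependence. A lock with resets fixes the exponent available on a single trajectory without a coverage parameter.

Our proof of Theorem 3.1 uses compactness and gives no explicit $K_\eta$. It remains open to find $\lambda_c(K)$ exactly for finite $K$, and to find the optimal polynomial prefactor in Theorem 5.3.

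# Appendices

## A Notation and Basic Properties

Throughout, $q=1-1/K$.

**Lemma A.1.** Under any randomized history-dependent policy and from any state, $\mathbb E\tau\le K$ and $\mathbb P(\tau>d)\le Kq^d$.

*Proof.* Let $\ell(s)\in[1,K]$ be the maximum of $\mathbb E_s^\pi\tau$ over stationary deterministic policies. All these policies reach $s^\dagger$, so $\ell$ solves the shortest path equation (Bertsekas and Tsitsiklis, 1991):
$$\ell(s)=1+\max_a\sum_{s'\ne s^\dagger}p(s'|s,a)\ell(s').$$
Hence $y_d=\mathbb E[\ell(s_d);\tau>d]$ satisfies $y_{d+1}\le y_d-\mathbb P(\tau>d)\le qy_d$. Both claims follow. ∎

Since $|V^*(s)-V^*(s^\dagger)|\le K$, we have $sp(\overline Q^*)\le4K+1$. We also use the renewal formula for the stationary law of a stationary policy:
$$\mu_\pi(s)=\frac{\mathbb E^\pi_{s^\dagger}\#\{k<\tau:s_k=s\}}{\mathbb E^\pi_{s^\dagger}\tau}.\tag{A.1}$$

**Error coordinates.** Let $\Gamma=V^*-Q^*\ge0$. Every state has an action with $\Gamma=0$. Define
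$$[\Delta](s)=\max_a\big(\Delta(s,a)-\Gamma(s,a)\big),\qquad F(\Delta)=\overline P[\Delta].$$
Then $\mathcal T(\overline Q^*+\Delta)=\overline Q^*+g^*+F(\Delta)$. So the error $\Delta(u)=Q(u)-\overline Q^*-g^*u$ obeys $\Delta(u+1)=F(\Delta(u))$ for the iteration, and $\dot\Delta=F(\Delta)-\Delta$ for the flow.

The map $F$ is monotone, $F(0)=0$, and $F(\Delta+f)=F(\Delta)+\overline Pf$ whenever $f$ depends only on the state. In particular, $F$ is nonexpansive in the sup norm. Also,
$$\min_a\Delta(s,a)\le[\Delta](s)\le\max_a\Delta(s,a).\tag{A.2}$$

**Lemma A.2 (Comparison).** Let $\dot Z=F(Z)-Z$, and let $Y$ be absolutely continuous. If $\dot Y\le F(Y)-Y+c$ almost everywhere, then $\max(Y-Z)$ grows at rate at most $c$. If $\dot Y\ge F(Y)-Y-c$, the same holds for $\max(Z-Y)$.

*Proof.* At almost every time, the derivative of $\max(Y-Z)$ equals that of a maximizing coordinate. At that coordinate, $F(Y)-F(Z)\le\max(Y-Z)=Y-Z$. The second claim is symmetric. ∎

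In particular, $\max\Delta$ is nonincreasing and $\min\Delta$ is nondecreasing along the flow. By (A.2), the same holds along the iteration.

## B Technical Results in Section 3

We treat the iteration and the flow together. For the iteration, times are integers and are rounded down when necessary.

By shifting $\Delta$ and scaling $(\Delta,\Gamma)$, we may assume $\min\Delta(0)=0$ and $\max\Delta(0)=1$. No upper bound on $\Gamma$ will be used. Write
$$\overline m(u)=\max\Delta(u),\qquad\underline m(u)=\min\Delta(u),\qquad A=\overline m-\underline m,\qquad v(u)=[\Delta(u)]\in[0,1]^{\mathcal S},$$
and set $v(u)=0$ for $u<0$. Define
$$Mf(s)=\max_a\big(Pf(s,a)-2\Gamma(s,a)\big).$$
This map is monotone and convex, commutes with constants, and fixes $0$. For the iteration,
$$v(u+1)=\tfrac12v(u)+\tfrac12Mv(u).\tag{B.1}$$

The *holding time* $G$ has mean $2$. It is geometric on $\{1,2,\dots\}$ for the iteration, with variance $2$. It is exponential for the flow, with variance $4$.

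### B.1 Auxiliary Lemmas

**Lemma B.1.** For $0<u\le u'$, we have $\|v(u')-v(u)\|_\infty\le(u'-u)/\sqrt u$.

*Proof.* We use the theorem of Cominetti et al. (2014). If $N$ is a nonexpansive self-map of a convex set of diameter $1$ in a normed space, and $x_{n+1}=(1-\beta)x_n+\beta Nx_n$, then
$$\|x_n-Nx_n\|\le\big(\pi n\beta(1-\beta)\big)^{-1/2}.$$
For the iteration, apply this to (B.1) on $[0,1]^{\mathcal S}$. It gives $\|v(u+1)-v(u)\|_\infty\le(\pi u)^{-1/2}$.

For the flow, apply it to the Euler scheme for $F$ on $[0,1]^{\mathcal S\times\mathcal A}$ and let $\beta\to0$. It gives $\|\dot\Delta(u)\|_\infty\le(\pi u)^{-1/2}$. ∎

**Lemma B.2 (Extremes at the reference state).** Let $u\ge l>2K$ and $\epsilon=\dfrac{A(u-l)-A(u)}{1-2K/l}$. Then
$$\max_{[u-l,u]}v(\cdot)(s^\dagger)\ge\overline m(u)-\epsilon,\qquad\min_{[u-l,u]}v(\cdot)(s^\dagger)\le\underline m(u)+\epsilon.$$

*Proof.* By (A.2), $v(u)(s)=\sum_a\tilde\pi_u(a|s)\Delta(u)(s,a)$ for some policies $\tilde\pi_u$, measurable in $u$. Thus $\Delta$ solves the linear equation of the following process $X$ on state-action pairs, run backward from time $u$.

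Ticks occur at every step for the iteration, and at rate $1$ for the flow. A tick is *real* with probability $\frac12$, in which case the state moves according to $P$. After every tick, the action is redrawn from $\tilde\pi$ at the current time.

Let $\sigma$ be the elapsed time at the first real tick that lands in $s^\dagger$. Gaps between real ticks have the law of $G$. Lemma A.1 and Wald's identity give $\mathbb E\sigma\le2K$, so $p=\mathbb P(\sigma\le l)\ge1-2K/l$. Stopping at $\sigma\wedge l$,
$$\Delta(u)(x)=\mathbb E_x\big[v(u-\sigma)(s^\dagger);\sigma\le l\big]+\mathbb E_x\big[\Delta(u-l)(X_l);\sigma>l\big].$$
Choose $x$ maximizing the left side, and let $y$ be the maximum in the statement. Then $\overline m(u)\le py+(1-p)\overline m(u-l)$. Hence
$$y\ge\overline m(u-l)-\frac{\overline m(u-l)-\overline m(u)}p\ge\overline m(u)-\epsilon.$$
The minimum is treated in the same way. ∎

Let $\mathcal Ef(u)=\mathbb Ef(u-G)$. Fix an integer $m\ge1$, and put
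$$w=\mathcal E^mv,\qquad\Omega(u,u')=\max_s\big(v(u)(s)-w(u')(s)\big).$$

**Lemma B.3 (Two clocks).** Let $\Sigma$ and $\Sigma'$ each be distributed as a sum of $m$ independent copies of $G$. For any coupling of them,
$$\Omega(u,u')\le\mathbb E\,\Omega(u-\Sigma,u'-\Sigma')+m\,\mathbb P(\Sigma>u).$$

*Proof.* Jensen's inequality gives $M\mathcal E\le\mathcal EM$. We first show that
$$M\mathcal Ev(u)\le v(u)\le\mathcal EMv(u)+\mathbb P(G>u).\tag{B.2}$$
This is trivial for $u<0$. For the iteration, (B.1) gives $v(u)=2^{-u}v(0)+\mathcal EMv(u)$, which implies both bounds.

For the flow, put $z=\Delta-\Gamma$. Then $v=\max_az$ and
$$\dot z=\tfrac12(v-z)+\tfrac12(Pv-2\Gamma-z).$$
The first term vanishes at a maximizing action. So $\dot v\le\frac12(Mv-v)$ almost everywhere, and integration gives the upper bound.

The first term is nonnegative at every action, and $z(0)+2\Gamma\ge0$. Integration therefore gives $z+2\Gamma\ge P\mathcal Ev$. Maximizing over actions gives the lower bound.

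Now iterate (B.2) $m$ times, and reorder the factors using $M\mathcal E\le\mathcal EM$ and monotonicity. This yields
$$M^m\mathcal E^mv(u)\le v(u)\le\mathcal E^mM^mv(u)+m\,\mathbb P(\Sigma>u).$$
Appl\-ying $\mathcal E^m$ to the first inequality gives $w\ge\mathcal E^mM^mw$. Hence
$$v(u)-w(u')\le\mathbb E\big[M^mv(u-\Sigma)-M^mw(u'-\Sigma')\big]+m\,\mathbb P(\Sigma>u).$$
Finally, $\max(M^mf-M^mf')\le\max(f-f')$ for all $f,f'$. ∎

### B.2 Proof of Theorem 3.1

**Lower bound.** On the $K$-cycle, take $\Delta(0)(i)=\mathbb I\{\cos(2\pi i/K)>0\}$. Then $\Delta(u)(i)=\mathbb E\Delta(0)(i+J_u)$. Here $J_u$ is $\mathrm{Bin}(u,\frac12)$ for the iteration and $\mathrm{Poisson}(u/2)$ for the flow.

For $u=tK^2$, the variable $(J_u-u/2)/K$ converges in law to a centered normal $\mathcal N$, with variance $t/4$ or $t/2$ respectively. Compare the states $i=-\lfloor u/2\rfloor$ and $i+\lfloor K/2\rfloor$. The difference of their errors tends to $\mathbb E\,\mathrm{sgn}\cos(2\pi\mathcal N)$. By the Fourier series of the square wave, this equals $\vartheta(t/2)$ or $\vartheta(t)$ respectively.

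**Upper bound.** Fix $t_0>0$. Take a sequence of instances with $K\to\infty$ along which $A(t_0K^2)$ tends to the limit superior of $\Theta_K(t_0K^2)$. By Helly's theorem, we may assume that $A(tK^2)\to a(t)$ for every $t\ge0$. The function $a$ is nonincreasing, and $a(0)=1$.

**Step 1: the comparison function.** Couple $\Sigma$ and $\Sigma'$ as the $\xi$-quantile and the $(1-\xi)$-quantile of their common law, with $\xi$ uniform on $(0,1)$. Put $\sigma_m^2=\mathrm{Var}(\Sigma-\Sigma')/(2m)$. The central limit theorem and convergence of second moments imply that the standardized quantile functions converge in $L^2$ to the normal one. Therefore
$$\sigma_m^2\to2\,\mathrm{Var}(G)\qquad(m\to\infty).\tag{B.3}$$

Fix $m$ and $1<x_1<x_0$. Let $X$ be a Brownian motion with variance $\sigma_m^2$ per unit time. Define
$$f(t,x)=\mathbb P_x\big(X\text{ stays in }(0,2x_0)\text{ during }[0,t]\big).$$
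For $t>0$, the function $f(t,\cdot)$ is concave, analytic, nonconstant and symmetric about $x_0$. So it is strictly increasing on $[0,x_0]$. Set
$$\Lambda=\sup_{0\le t\le t_0}\frac{a(t)}{f(t,x_0)}\in[1,\infty).$$
By monotonicity of $A$ and continuity of $f$,
$$\limsup A(t_KK^2)\le\Lambda f(t,x_0)\quad\text{whenever }t_K\to t\in(0,t_0].\tag{B.4}$$

Fix $\delta>0$. Lemma B.1 gives $w-v\to0$ uniformly on times at least $\delta K^2/2$. So, uniformly for $u,u'\ge\delta K^2/2$,
$$\Omega(u,u')\le\min\Big\{A(u\wedge u'),\ \sqrt{2/\delta}\,\frac{|u-u'|}K\Big\}+o(1).\tag{B.5}$$

**Step 2: two nearby times realize the span.** Let $t\in(0,t_0]$ be a continuity point of $a$, and let $l=2\lceil x_1K\rceil$. On $[tK^2-2l,\,tK^2+2l]$, the function $A$ varies by $o(1)$. Hence so do $\overline m$ and $\underline m$.

By Lemma B.2, there is $u'_K\in[tK^2-l,tK^2]$ with $v(u'_K)(s^\dagger)\le\underline m(tK^2)+o(1)$. Apply the lemma again to the window centered at $u_K'$. It gives $u_K$ with $|u_K-u_K'|\le l/2$ and $v(u_K)(s^\dagger)\ge\overline m(tK^2)-o(1)$. Thus
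$$\Omega(u_K,u_K')\ge a(t)-o(1).$$
Pass to a subsequence with $|u_K-u_K'|/K\to x\in[0,x_1]$. If $x=0$, then (B.5) gives $a(t)=0$. So suppose $x>0$.

**Step 3: reflection.** Let $0<\delta<t$. Starting from $(u_K,u_K')$, repeatedly subtract independent copies $(\Sigma_i,\Sigma_i')$ of the coupled pair. Orient the lag between the two times so that it is initially positive. The lag is then a centered random walk. Stop when it leaves $(0,x_0K)$, or after $J=\lfloor(t-\delta)K^2/(2m)\rfloor$ steps.

By Lemma B.3 and optional stopping, $\Omega(u_K,u_K')$ is at most the expectation of $\Omega$ at the stopped pair, plus
$$Jm\,\mathbb P(\Sigma_1+\dots+\Sigma_J>u_K).$$
This term tends to zero by a Chernoff bound.

Let $\varsigma$ be the exit time of $X$ from $(0,x_0)$ when $X_0=x$, and put $\varsigma_\delta=\varsigma\wedge(t-\delta)$. By Donsker's theorem and the law of large numbers, the two stopped times divided by $K^2$ and the stopped lag divided by $K$ converge jointly in law to $(t-\varsigma_\delta,\,t-\varsigma_\delta,\,X_{\varsigma_\delta})$.

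Realize this convergence almost surely. Since $|\Omega|\le1$, Fatou's lemma, (B.4) and (B.5) give
$$a(t)\le\Lambda\,\mathbb E_x\big[f(t-\varsigma_\delta,x_0);\,X_{\varsigma_\delta}>0\big].$$
Let $\delta\to0$. By the strong Markov property, the expectation tends to
$$\mathbb E_x\big[f(t-\varsigma,x_0);\,\varsigma<t,\ X_\varsigma=x_0\big]+\mathbb P_x(\varsigma\ge t)=f(t,x).$$
Therefore $a(t)\le\Lambda f(t,x_1)$. Approaching from the left through continuity points extends this inequality to all $t\in(0,t_0]$.

**Step 4: conclusion.** For $0<t\le t_0$, we now have
$$\frac{a(t)}{f(t,x_0)}\le\min\Big\{\frac1{f(t,x_0)},\ \Lambda\frac{f(t,x_1)}{f(t,x_0)}\Big\}.$$
The first term tends to $1$ as $t\to0$. The second is uniformly smaller than $\Lambda$ on compact subsets of $(0,t_0]$. So $\Lambda>1$ would contradict the definition of $\Lambda$.

The eigenfunction expansion of $f$ now gives
$$a(t_0)\le f(t_0,x_0)=\vartheta\Big(\frac{\sigma_m^2t_0}{8x_0^2}\Big).$$
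Let $x_0\downarrow1$ and $m\to\infty$. By (B.3), $\sigma_m^2$ tends to $4$ for the iteration and to $8$ for the flow. ∎

### B.3 Proof of Corollary 3.2

The series for $\vartheta$ alternates, so $\vartheta(t)\le\frac4\pi e^{-\pi^2t}$. For $t=\lceil1/\eta\rceil$ and for half this value, the bound is strictly smaller than $e^{-(1-\eta)\pi^2t}$. Since $\mathbb M_K\subseteq\mathbb M_{\bar K}$, Theorem 3.1 with $K_\eta$ large gives (a) and $\Theta_K^{\rm it}(H)\le e^{-\gamma H/2}$.

For (b), the equivalence holds because $\Theta_K^{\rm it}\le1$ and $\gamma H\le\pi^2\lceil1/\eta\rceil$. Moreover,
$$\mathcal L(\mathcal TQ)=e^{-\gamma/2}\max_{1\le k\le H}e^{\gamma k/2}sp(\mathcal T^kQ-\overline Q^*),$$
and the term $k=H$ of the maximum is at most $sp(Q-\overline Q^*)$.

For (c), the lazy cycle has the eigenvalue $(1+e^{2\pi i/K})/2$, whose modulus is $\cos(\pi/K)$. ∎

## C Upper Bounds for Q-learning

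Throughout, $\lambda^*\ge1$, $0<\alpha\le\min\{\frac12,\gamma\lambda^*\}$ and $\theta=\alpha/\lambda^*\le\gamma$.

Introduce the time $u=\lambda t$ in the synchronous case, and $u=\lambda^*\log t$ for $t\ge1$ in the asynchronous case. In both, $u$ ranges over $[0,U]$ with $U=\lambda^*\log T$. Put $R_t=\mathcal TQ_t-Q_t$ and
$$\Delta(u)=Q_{\lfloor t\rfloor}-\overline Q^*-g^*u,\qquad Y(u)=\Delta(U)-\int_u^U\big(F(\Delta)-\Delta\big)\,du'.$$
The integrand equals $R_{\lfloor t\rfloor}-g^*$.

Let $\phi\equiv1$ in the synchronous case. In the asynchronous case, let $\phi(s)=\max_a(D(s,a)+1/T)^{-\alpha}$.

### C.1 Tracking the Flow

**Lemma C.1.** Surely, $\|Q_t\|_\infty\le\mathsf P$ and $sp(Y(u))\le\mathsf P$. There is $W\le\mathsf P$ such that, with probability at least $1-T^{-2}$,
$$|Y(u)-\Delta(u)|(s,a)\le We^{-\theta u}\phi(s)\qquad\text{for all }u,s,a.$$

*Proof.* The iterates are nonnegative, and an update raises $\max Q$ by at most its stepsize. The stepsizes of each pair sum to at most $\lambda^*\log(1+T)$. Hence $\|Q_t\|_\infty$, $\|R_t\|_\infty$, all temporal differences, and $\sum_t\|R_t-R_{t-1}\|_\infty$ are at most $\mathsf P$. This proves the sure bounds.

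In the synchronous case, $Y-\Delta$ is within $\mathsf P/T$ of $\lambda$ times a sum of at most $T$ martingale differences, each bounded by $\mathsf P$. Azuma's inequality and a union bound give $\|Y-\Delta\|_\infty\le\mathsf PT^{-1/2}\le\mathsf Pe^{-\theta u}$.

In the asynchronous case, fix a pair $x$ and write $D=D(x)$.

*Counts.* Split the trajectory into excursions from $s^\dagger$. Let $\xi$ be the number of visits to $x$ in one excursion and $\tau$ its length. From any pair, the expected remaining length is at most $2K$. Expanding $\xi^k$ over ordered visit times gives $\mathbb E\xi^k\le k!(2K)^{k-1}\mathbb E\xi$, and likewise for $\tau$.

Since $\mathbb E\xi=D\,\mathbb E\tau$, the variable $\xi-D\tau$ is centered and satisfies
$$\mathbb E|\xi-D\tau|^k\le2\,k!\,(2K)^kD.$$
Apply Bernstein's inequality to the first $n$ excursions for each $n\le T$. With high probability, the initial segment and each of the first $T$ excursions have length at most $\mathsf P$. A union bound gives, with probability at least $1-T^{-2}/2$,
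$$|N_k(x)-kD|\le\mathsf P\sqrt{1+kD}\qquad\text{for all }k\le T\text{ and all }x.\tag{C.1}$$

*Target noise.* Index the centered targets at $x$ by the visit number, and set them to zero for visits after time $T$. They are martingale differences. After multiplication by its stepsize, the $n$-th is at most $\mathsf P/n$ in absolute value. By Azuma's inequality, with probability at least $1-T^{-2}/2$, their weighted sum over $n>n_0$ has absolute value at most $\mathsf P/\sqrt{n_0}$ for all $1\le n_0\le T$ and all $x$.

*Combination.* On these two events, we claim that for integers $1\le t\le T$,
$$\Big|Q_T(x)-Q_t(x)-\sum_{k=t}^{T-1}\lambda^*\log\tfrac{k+1}k\,R_k(x)\Big|\le\frac{\mathsf P}{\sqrt{1+tD}}.\tag{C.2}$$
If $tD$ is below a suitable threshold of size $\mathsf P$, this follows from the sure bounds. Above the threshold, (C.1) gives $N_k(x)\ge kD/2$ for $t\le k\le T$, and
$$\sum_{j=t+1}^k\lambda_j(x)=\lambda^*\log\frac{N_k(x)+h}{N_t(x)+h}+O\Big(\frac{\lambda^*}{N_t(x)}\Big)=\lambda^*\log\frac kt+O\Big(\frac{\mathsf P}{\sqrt{tD}}\Big).$$
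The sequence $R_k(x)$ has size and total variation at most $\mathsf P$. Summation by parts therefore shows that replacing $\lambda_{k+1}(x)$ by $\lambda^*\log\frac{k+1}k$ changes $\sum_k\lambda_{k+1}(x)R_k(x)$ by at most $\mathsf P/\sqrt{tD}$. The target noise obeys the same bound, with $n_0=N_t(x)$. This proves (C.2).

The left side of (C.2) equals $|Y-\Delta|(x)$ at integer $t$. Noninteger times add at most $\mathsf P/t$. Finally,
$$(1+tD)^{-1/2}\le t^{-\alpha}(D+1/T)^{-\alpha},\qquad t^{-\alpha}=e^{-\theta u}.\qquad∎$$

### C.2 A State-Dependent Error Bound

Let $\zeta=1/(1-2\theta)$. Since $\bar K\ge40$, we have $2\theta\le1/(2K)$, and hence $\zeta q\le1-1/(2K)$. Define
$$\chi(s)=4\sup_\pi\mathbb E_s^\pi\sum_{k<\tau}\zeta^{k+1}\phi(s_k),\qquad\chi_0=\chi(s^\dagger),$$
where the supremum is over history-dependent policies. It is finite by Lemma A.1, and $\chi\ge4\phi\ge1$. Conditioning on the first step gives, for every $(s,a)$,
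$$(1-2\theta)\chi(s)\ge4\phi(s)+P\chi(s,a)-\chi_0.\tag{C.3}$$

**Proposition C.2.** On the event of Lemma C.1, there is a random $c\in\mathbb R$ such that
$$|Q_T(s,a)-\overline Q^*(s,a)-c|\le\mathsf P\,T^{-\alpha}\big(\chi(s)+\chi_0\big)\qquad\text{for all }(s,a).$$

*Proof.* Put $\epsilon_u=We^{-\theta u}$ and $Y^\pm=Y\pm\epsilon_u(\chi-\phi)$. By Lemma C.1,
$$\Delta\le Y^-+\epsilon_u\chi,\qquad-\Delta\le-Y^-+\epsilon_u(2\phi-\chi).$$
Since $\dot Y=F(\Delta)-\Delta$, inequality (C.3) gives
$$\dot Y^-\le F(Y^-)-Y^-+\epsilon_u\big(\overline P\chi+2\phi-\chi+\theta\chi\big)\le F(Y^-)-Y^-+\tfrac12\epsilon_u\chi_0.$$
Symmetrically, $\dot Y^+\ge F(Y^+)-Y^+-\frac12\epsilon_u\chi_0$.

Let $d(u)=(\max Y^-(u)-\min Y^+(u))^+$. The vector $Z(u)=\max\{Y^-(u),\min Y^+(u)\}$ lies between $Y^-(u)$ and $Y^+(u)$, and its span is at most $d(u)$. Run the exact flow from this vector for time $H$. Lemma A.2 and Corollary 3.2(a) give
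$$d(u+H)\le sp(Z(u+H))+H\epsilon_u\chi_0\le e^{-\gamma H}d(u)+H\epsilon_u\chi_0.$$
Because $\theta\le\gamma$, the quantity $e^{\theta u}d(u)$ grows by at most $e^{\gamma H}HW\chi_0$ in each such interval.

Start at $u_0\in[0,H)$ with $U-u_0$ a multiple of $H$. We have $d(u_0)\le sp(Y(u_0))\le\mathsf P$ and $e^{\gamma H}\le C_\eta$. Hence $d(U)\le\mathsf P\chi_0T^{-\alpha}$.

Since $Y(U)=\Delta(U)$, it follows that $|\Delta(U)-\min Y^+(U)|\le d(U)+WT^{-\alpha}\chi$. ∎

### C.3 Proof of Theorems 4.1(a) and 5.1(a)

On $\mathcal C$ we have $\phi\le p_\wedge^{-\alpha}$. This set is closed, so Lemma A.1 gives $\chi\le16K^2p_\wedge^{-\alpha}$ on $\mathcal C$. In the synchronous case, $\chi\le16K^2$ everywhere.

The output correction multiplies the span error by at most $3/2$. Now apply Proposition C.2. Outside the event of Lemma C.1, the error is at most $\mathsf P$, which adds at most $\mathsf PT^{-2}$ to the mean square. ∎

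### C.4 Proof of Theorem 5.3(b)

Take $\alpha=1/(\kappa+4K/\lambda^*)$. This is admissible because $\alpha\le\frac12\le\gamma\lambda^*$.

Averaging the Bellman equation gives $g^*-g^\pi=\sum_s\mu_\pi(s)\Gamma(s,\pi(s))$ for every stationary deterministic $\pi$. For the greedy policy, Proposition C.2 gives
$$\Gamma(s,\pi_T(s))\le\mathsf PT^{-\alpha}(\chi(s)+\chi_0).$$
By (A.1), it is enough to show that $\mathbb E^\pi_{s^\dagger}\sum_{j<\tau}\chi(s_j)\le\mathsf P$ for every $\pi$.

Let $m_d=\sup_\pi\mathbb E^\pi_{s^\dagger}[\phi(s_d);\tau>d]$, over history-dependent policies. Concatenating policies gives
$$\mathbb E^\pi_{s^\dagger}\sum_{j<\tau}\chi(s_j)\le4\sum_{d\ge0}(d+1)\zeta^{d+1}m_d.\tag{C.4}$$

Fix a policy, and let $\nu(s)=\mathbb P^\pi_{s^\dagger}(s_d=s,\tau>d)$. The uniform policy follows any path of length $d$ with at least $|\mathcal A|^{-d}$ times its probability under $\pi$. So (A.1) gives
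$$D(s,a)\ge\frac{\nu(s)}{K|\mathcal A|^{d+1}}.$$
Also $\sum_s\nu(s)\le Kq^d$. By Hölder's inequality,
$$\sum_s\nu(s)\phi(s)\le(K|\mathcal A|^{d+1})^\alpha\sum_s\nu(s)^{1-\alpha}\le K(|\mathcal S||\mathcal A|)^\alpha\big(q^{1-\alpha}|\mathcal A|^\alpha\big)^d.$$

Our choice of $\alpha$ gives
$$\log\big(\zeta q^{1-\alpha}|\mathcal A|^\alpha\big)\le\frac{4\alpha}{\lambda^*}-(1-\alpha\kappa)\log\frac1q\le0,$$
because $1-\alpha\kappa=4K\alpha/\lambda^*$ and $\log(1/q)\ge1/K$. Using also $\phi\le T^\alpha$, we obtain
$$\zeta^dm_d\le K\min\Big\{(|\mathcal S||\mathcal A|)^\alpha,\ T^\alpha\big(1-\tfrac1{2K}\big)^d\Big\}.$$
Splitting (C.4) at $d=2K\log T$ bounds it by $\mathsf P$. The failure event adds at most $T^{-2}$ to the expected loss.

If $\lambda^*\ge K\log T$, then $1/\kappa-\alpha\le4K/(\lambda^*\kappa^2)\le1/\log T$. Hence $T^{-\alpha}\le eT^{-1/\kappa}$. ∎

## D Lower Bounds

### D.1 Proof of Theorems 4.1(b) and 5.1(b)

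On the cycle, $Q^{\rm corr}-Q^*=\frac12(Q-\overline Q^*)$. We work modulo constant vectors, with the Euclidean quotient norm, which is equivalent to the span. Constants may depend on $K,\lambda^*,h$. Put $b=\lambda^*\sin^2(\pi/K)$.

For $0<\beta\le\frac14$, the matrix $B(\beta)=I+\beta(P-I)$ is diagonal in the Fourier basis. Its norm on the quotient is attained at the first mode and equals
$$\varrho(\beta)=\big(1-4\beta(1-\beta)\sin^2(\pi/K)\big)^{1/2}\ge\tfrac12.$$

**Synchronous case.** The expected error is $-B(\lambda/2)^T\overline Q^*$. Since $\frac12(I-P)\overline Q^*=e_0-g^*$, the first Fourier coefficient of $\overline Q^*$ is nonzero. Also $\varrho(\lambda/2)^T=(1+o(1))T^{-b}$. Jensen's inequality completes the proof.

For the asynchronous case, we need a perturbation bound.

**Lemma D.1.** There is $\epsilon_K>0$ with the following property. Let $A_n=B(\beta_n)+E_n$ be stochastic matrices with $0<\beta_n\le\frac14$ and $\sum_n\|E_n\|\le\epsilon_K$. If $\|z-e_0\|\le1/(4\sqrt K)$, then for all $N$,
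$$\|A_N\cdots A_1z\|\ge\frac1{2\sqrt K}\prod_{n\le N}\varrho(\beta_n).$$

*Proof.* The first Fourier component of $z$ has norm at least $3/(4\sqrt K)$. So the unperturbed product maps $z$ to a vector of norm at least $\frac3{4\sqrt K}\prod\varrho(\beta_n)$. Expanding the product shows that the perturbations change this vector by at most $(e^{2\epsilon_K}-1)\|z\|\prod\varrho(\beta_n)$. Take $\epsilon_K$ small. ∎

If $\beta_n=\lambda^*/(2n)+O(n^{-2})$, then $\prod_{n\le N}\varrho(\beta_n)\ge cN^{-b}$.

In both variants, we compare runs whose errors differ by a vector $z$. A move from $i$ to $i+1$ replaces $z_i$ by $(1-\beta)z_i+\beta z_{i+1}$ for a weight $\beta\in(0,1)$. This map is invertible and does not increase the span. A full lap with weights $\beta_{n,i}$ acts as $B(\beta_n)+E_n$, where
$$\|E_n\|\le C\max_i\big(|\beta_{n,i}-\beta_n|+\beta_{n,i}^2\big).\tag{D.1}$$
At most $T$ laps are started by time $T$. So it suffices to bound the difference from below after $N=T$ laps.

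**Implicit variant.** The trajectory is deterministic, and all rewards $e_j$ have gain $1/K$. The temporal difference at state $i$ equals $1/K+\frac12(\Delta_{i+1}-\Delta_i)$, where $\Delta=Q-\overline Q^*$. So differences between the errors for two rewards evolve as above, with weight $\lambda^*/(2(n+h))$ in lap $n$.

The initial differences span the quotient space, since $\frac12(I-P)$ maps them to the vectors $e_j-e_k$. Choose $n_0$ so large that the laps after $n_0$ satisfy the hypotheses of Lemma D.1. By invertibility, some fixed linear combination of the differences equals $e_0$ after $n_0$ laps. Its span at time $T$ is at least $cT^{-b}$. Hence one of the $K$ errors has span at least $c'T^{-b}$.

**Explicit variant.** Take $r=e_0$ and a large integer $n_0$. Consider two histories of length $Kn_0$. Each has probability $2^{-Kn_0}$, ends at state $0$, and visits every state $n_0$ times. In the next two items, $O(1)$ is uniform in $n_0$.

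1. The first history makes $n_0$ laps without a self-loop. Lap $n$ multiplies $Q-Q^*$ by a stochastic matrix, adds a constant vector, and adds an error $O(n^{-2})$. So the resulting $Q$ has span $O(1)$.
2. The second history makes one lap, with $n_0-1$ self-loops at each state. A self-loop at $i$ adds its stepsize times $r(i)$ to $Q(i)$. So the resulting $Q$ equals $(\lambda^*\log n_0)e_0+O(1)$.

For large $n_0$, their difference divided by $\lambda^*\log n_0$ is within $1/(4\sqrt K)$ of $e_0$.

Continue both histories with the same randomness. Self-loops leave their difference unchanged. In the $n$-th further lap, the move from $i$ has weight
$$\beta_{n,i}=\frac{\lambda^*}{n_0+h+G_{1,i}+\dots+G_{n,i}},$$
where the $G_{k,i}$ are independent geometric variables of mean $2$. With $\beta_n=\lambda^*/(n_0+h+2n)$,
$$\mathbb E|\beta_{n,i}-\beta_n|\le\frac{\lambda^*\sqrt{2n}}{(n_0+n)^2}.$$
By (D.1), $\mathbb E\sum_n\|E_n\|=O(n_0^{-1/2})$. Fix $n_0$ so large that Lemma D.1 applies with probability at least $\frac12$.

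On that event, the two errors at time $T$ differ in span by at least $cT^{-b}$. Since both histories have a fixed positive probability, the expected error is at least $c'T^{-b}$. ∎

### D.2 Proof of Theorem 5.3(a)

Let $d=\lceil\log(2T)/\log(|\mathcal A|/q)\rceil$, so that $d+2\le\log_2T+4$. Use states $0=s^\dagger,1,\dots,d+1$. The reward is $1$ at state $d+1$ and $0$ elsewhere.

Each state $i\le d$ has a key action $a_i$. The key leads to $i+1$ with probability $q$, and to $0$ otherwise. All other state-action pairs lead to $0$. Every step reaches $0$ with probability at least $1/K$, so the MDP lies in $\mathbb M_K$.

For $i<d$, choose $a_i$ with $\pi_{\rm b}(a_i|i)\le1/|\mathcal A|$. Consider two instances that differ only in $a_d$. Their trajectories can be coupled to agree until the first visit to $d$. Each excursion from $0$ reaches $d$ with probability at most $(q/|\mathcal A|)^d\le1/(2T)$. So with probability at least $\frac12$, the algorithm returns the same policy in both instances. This argument applies to lazy trajectories as well.

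Put $x=q^{d+1}$ and $Z=\sum_{j=0}^dq^j$. Then $x\le1\le Z$ and $Z+x\le K$. By the renewal formula, $g^*=x/(Z+x)$. A stationary policy that plays $a_d$ with probability $p$ has gain at most $px/(Z+px)$. Its loss is therefore at least
$$\frac{xZ(1-p)}{(Z+x)(Z+px)}\ge\frac{x(1-p)}{2K}.$$

For a common policy, the two values of $p$ sum to at most $1$. So the two losses sum to at least $x/(2K)$. One of the two instances thus has expected loss at least
$$\frac{q^{d+1}}{8K}\ge\frac{q^2(2T)^{-1/\kappa}}{8K}\ge\frac{T^{-1/\kappa}}{50K},$$
where we used $q\ge\frac12$ and $\kappa\ge2$. ∎
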